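# Separable Inputs Attain the Regularized Petz–Rényi Channel Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Petz–Rényi channel information sets the random-coding error exponent of entanglement-assisted communication. Cheng and Berta showed that it can be strictly superadditive, and that classical correlations between two inputs can reveal this. We ask which correlations are needed to collect the whole multi-copy gain. For every finite-dimensional channel and every order $\alpha\in(0,1)$, we prove that a mixture of i.i.d. inputs comes within $O(\log n)$ bits of the optimum over all inputs to $n$ channel uses. The regularized random-coding exponent is therefore achieved by codes whose transmitted systems may be entangled with the receiver but are not entangled with one another. Classical correlations, however, are not always enough. For each $\alpha\in(0,1)$ we give a channel with qutrit input on which a mixture of two i.i.d. states beats every input diagonal in a product basis, by an amount that grows linearly in $n$.

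## Introduction

When a channel quantity is superadditive, some correlation between channel uses is responsible. For the Holevo information, that correlation is entanglement: separable signal states give no gain, whereas entangled ones can [1].

With entanglement assistance there is often no gain to explain. The capacity is additive [2], and so is the sandwiched Rényi information of every order $\alpha\ge\frac12$ [3, 4]. Below capacity, however, the random-coding bound of Cheng and Liu [5] involves the Petz–Rényi information $I_\alpha(\mathcal N)$. Cheng and Berta [6] proved that this quantity is strictly superadditive for amplitude damping channels and for a family of Fourier measurements. The best exponent that the bound provides is thus given by the regularization $I_\alpha^\infty(\mathcal N)$.

## Correlations across channel uses

The witnesses in [6] are small, classically correlated perturbations of a two-copy product state. They show that some gain is available without entanglement between the inputs. They leave open how much of the gain is available in this way, even for those two families.

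We show that asymptotically all of it is available to separable inputs, for every finite-dimensional channel. We also show that "separable" cannot be replaced by "classically correlated".

Related work includes a two-copy test for nonadditivity of channel divergences with a full-rank optimizer, due to Xu and Fang [7]. Separable witnesses have also been found for the coherent information [8] and the private capacity [9]. These results detect a gain, whereas ours concerns attaining the regularized value. Closest in form is a theorem of Baghali Khanian, Leung, and Smith [10]: permutation-invariant inputs yield, asymptotically, only the single-letter coherent information. The Petz–Rényi information behaves in the opposite way, since the smaller class of i.i.d. mixtures already yields the full regularization.

## System Model

Let $\mathcal N_{\mathsf A\to\mathsf B}$ be a finite-dimensional channel and let $\alpha\in(0,1)$. An *input* is a state $\rho$ on $\mathsf A^n$. Bob holds its purifying system $\mathsf R$, and $\omega_{\mathsf R\mathsf B^n}$ denotes his state after transmission through $\mathcal N^{\otimes n}$. Define

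$$
I_\alpha(\rho)=\min_{\sigma_{\mathsf B^n}}\frac1{\alpha-1}\log\operatorname{Tr}\big[\omega_{\mathsf R\mathsf B^n}^{\alpha}(\omega_{\mathsf R}\otimes\sigma_{\mathsf B^n})^{1-\alpha}\big],
$$

$$
I_\alpha(\mathcal N^{\otimes n})=\max_\rho I_\alpha(\rho),\qquad
I^\infty_\alpha(\mathcal N)=\sup_n\tfrac1nI_\alpha(\mathcal N^{\otimes n})=\lim_{n\to\infty}\tfrac1nI_\alpha(\mathcal N^{\otimes n}).
$$

In a position-based code [11], Alice and Bob share one purification of $\rho$ per message, and Alice sends her half of the selected copy. The transmitted systems are then in the state $\rho$ for every message. For $\alpha\in[\frac12,1)$ and rate $R$, this code can be decoded with error probability [5, Theorem 7.2]

$$
\operatorname{Err}\le1.102\cdot2^{-\frac{1-\alpha}{\alpha}[I_\alpha(\rho)-nR]}.\tag{1}
$$

Optimizing over inputs and block lengths gives the regularized random-coding exponent

$$
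E_{\mathrm r}^\infty(R;\mathcal N)=\sup_{1/2\le\alpha<1}\frac{1-\alpha}{\alpha}\big[I_\alpha^\infty(\mathcal N)-R\big].
$$

An input is *separable* if it is a mixture of product states on $\mathsf A_1,\dots,\mathsf A_n$. It is *classically correlated* if it is diagonal in a tensor product of orthonormal bases [12], which may differ between channel uses. Write $I^{\mathrm{cl}}_\alpha(\mathcal N)$ for the supremum of $\frac1nI_\alpha(\rho)$ over all $n$ and all classically correlated $\rho$. We address two questions.

> **(Q1)** *Is entanglement between the inputs ever needed to attain $I_\alpha^\infty(\mathcal N)$?*
>
> **(Q2)** *Do classically correlated inputs always attain it?*

## Petz–Rényi Information of Mixtures

We first explain how a mixture of i.i.d. states can do better, per channel use, than each of its components. Throughout, put

$$
s=1-\alpha,\qquad p=1+s,\qquad q=1/\alpha .
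$$

Let $V:\mathsf A\to\mathsf B\mathsf E$ be a Stinespring isometry whose complementary channel $\mathcal C$ satisfies $\mathcal C(\mathbf 1)>0$. Write $V_n=V^{\otimes n}$, and let $\mathcal S_n$ be the set of $S\ge0$ on $\mathsf B^n$ with $\|S\|_{1/s}\le1$. For operators $\rho\ge0$ and $\rho'>0$ on $\mathsf A^n$, not necessarily normalized, define

$$
G(\rho,\rho')=\max_{S\in\mathcal S_n}\operatorname{Tr}\big[V_n\rho^pV_n^\dagger\,\big(S\otimes\mathcal C^{\otimes n}(\rho')^{-s}\big)\big].\tag{2}
$$

For full-rank states, $I_\alpha(\rho)=-\frac1s\log G(\rho,\rho)$. The second argument of $G$ enters with a negative power. An exponentially rare component of the input can therefore lower $G$ by raising the small eigenvalues of the environment's state.

**Proposition 1 (Two-component mixtures).** *For full-rank states $\rho_0,\rho_1$ on $\mathsf A$ and every $n$, some mixture $\rho$ of $\rho_0^{\otimes n}$ and $\rho_1^{\otimes n}$ satisfies*

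$$
G(\rho,\rho)\le5\big[G(\rho_0,\rho_1)^{1/p}\,G(\rho_1,\rho_1)^{s/p}\big]^n .
$$

The proof is in Appendix B.

## Optimality of Separable Inputs

Our main result answers (Q1) in the negative.

**Theorem 2 (Mixtures of i.i.d. inputs suffice).** *Let $\mathcal N$ be a finite-dimensional channel and $\alpha\in(0,1)$. There are a constant $C$ and a compactly supported probability measure $\mu$ on the positive semidefinite operators on $\mathsf A$, both independent of $n$, such that the separable states*

$$
\bar\xi_n=\frac{\int\tau^{\otimes n}\,d\mu(\tau)}{\int(\operatorname{Tr}\tau)^n\,d\mu(\tau)}
$$

*satisfy, for all $n\ge1$,*

$$
nI^\infty_\alpha(\mathcal N)-C\log(n+1)\le I_\alpha(\bar\xi_n)\le I_\alpha(\mathcal N^{\otimes n})\le nI^\infty_\alpha(\mathcal N).
$$

The proof occupies Appendices C and D. The operators $\tau$ are not normalized, which is how the components receive exponentially different weights.

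**Corollary 3 (Codes with separable inputs).** *For every finite-dimensional channel and every rate $R>0$, there are entanglement-assisted codes whose transmitted state is a mixture of i.i.d. states for every message, and for which*

$$
\liminf_{n\to\infty}-\tfrac1n\log\operatorname{Err}\ge E^\infty_{\mathrm r}(R;\mathcal N).
$$

To see this, use $\bar\xi_n$ in (1) and let $\alpha$ run sufficiently slowly through a maximizing sequence as $n$ grows.

An optimal input can be taken permutation invariant, so the postselection technique [13] dominates it by a polynomial multiple of an i.i.d. mixture. This does not prove Theorem 2. A larger input helps in the second argument of $G$ but can be exponentially more costly in the first. Even a two-sided operator bound would not control that cost, because $x\mapsto x^p$ is not operator monotone.

The key step is a construction of *separable roots*. Let $Y_n$ be an i.i.d. mixture associated with the unit ball of a matrix norm. We find another i.i.d. mixture $\xi_n$ such that, up to polynomial factors,

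$$
\xi_n\ge Y_n^{1/p}\qquad\text{and}\qquad\xi_n^p\le Y_n .
$$

It is obtained by averaging tensor powers of analytic matrix functions along a vertical line of a strip. A fixed-point argument on single-copy norms then makes the two arguments of $G$ agree.

## Suboptimality of Classical Correlations

The components of $\bar\xi_n$ need not commute, and in general this freedom is needed. On $\mathbb C^3$, let $|+\rangle=(|0\rangle+|1\rangle)/\sqrt2$ and

$$
\begin{gathered}
M_0=\mathbf 1,\qquad M_1=\operatorname{diag}(1,\tfrac12,0),\qquad M_2=\tfrac12|1\rangle\langle1|,\\
M_3=|2\rangle\langle2|,\qquad M_4=|+\rangle\langle+|,\qquad M_5=\mathbf 1-M_4 .
\end{gathered}
$$

With $w_0=1-2\epsilon$ and $w_1=\dots=w_5=\epsilon$, define the instrument

$$
\mathcal N_\epsilon(\rho)=\sum_{j=0}^5w_j\sqrt{M_j}\,\rho\sqrt{M_j}\otimes|j\rangle\langle j|.\tag{3}
$$

It usually transmits the qutrit unchanged, and occasionally performs one of two measurements.

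**Theorem 4 (Classical correlations do not suffice).** *For every $\alpha\in(0,1)$ there are $c,\epsilon_0>0$ such that*

$$
I^\infty_\alpha(\mathcal N_\epsilon)\ge I^{\mathrm{cl}}_\alpha(\mathcal N_\epsilon)+c\,\epsilon^2\qquad\forall\,0<\epsilon<\epsilon_0 .
$$

*Mixtures of two i.i.d. states asymptotically achieve at least the right-hand side.*

This answers (Q2) in the negative. The proof, in Appendix E, bounds $I_\alpha^{\mathrm{cl}}$ by an optimization over commuting pairs of single-copy states. It then applies Proposition 1 to a noncommuting pair that does better.

## Discussion

For each $\alpha\in(0,1)$, the input classes compare as follows.

| Inputs | Attain $I_\alpha^\infty$ for every finite-dimensional channel? |
|---|---|
| Product | No [6] |
| Classically correlated | No (Theorem 4) |
| Mixtures of i.i.d. states | Yes (Theorem 2) |

The full superadditive gain can thus require discord between the transmitted systems, but asymptotically it never requires entanglement between them.

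Two questions remain open here. We have not determined whether entangled inputs can gain part of the $O(\log n)$ bits that Theorem 2 leaves to them. Also, our results concern $I_\alpha$ and the exponent obtained from (1). We do not claim that this exponent is optimal among all codes, and it would be interesting to know whether separable inputs attain the reliability function itself.

## Appendix A: Definitions and Notation

All spaces are finite dimensional, $\log$ has base two, and $\|\cdot\|_r$ is the Schatten norm. The exponents $q$ and $1/s$ are Hölder conjugate. An operator on $n$ copies is *symmetric* if it commutes with all permutations of the copies.

For sequences of positive semidefinite operators or nonnegative numbers, we write $X_n\lesssim Y_n$ if $X_n\le P(n)Y_n$ for all $n$ and some polynomial $P$ with positive coefficients. We write $X_n\asymp Y_n$ if both directions hold. A bound is *uniform* in a parameter if $P$ does not depend on it.

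We use the following standard facts.

- The function $x^t$ is operator monotone and operator concave for $t\in(0,1)$.
- A bounded random matrix $F$ satisfies $(\mathbb EF)(\mathbb EF)^\dagger\le\mathbb E[FF^\dagger]$.
- The map $(X,Y)\mapsto X^p\otimes Y^{1-p}$ is jointly convex for $p\in(1,2)$ [14].
- Let $M$ be a positive operator-valued measure of total mass at most $\mathbf 1$, and let $a\ge0$ be a bounded function. For $p\in(1,2)$, the operator Jensen inequality [15] gives

$$
\Big(\int a\,dM\Big)^p\le\int a^p\,dM.\tag{A1}
$$

## Appendix B: Properties of the Two-Input Functional

Part (b) below is the argument of [6, Proposition B.1], with the two occurrences of the input kept separate.

**Lemma B.1.** *The functional (2) has the following properties.*

*(a) $G(a\rho,b\rho')=a^pb^{-s}G(\rho,\rho')$ for $a,b>0$, and $G$ is nonincreasing in $\rho'$.*

*(b) $G$ is jointly convex, and hence subadditive in the pair $(\rho,\rho')$.*

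*(c) $G$ is multiplicative under tensor products, and invariant under permuting the copies in both arguments simultaneously.*

*(d) $I_\alpha(\rho)=-\frac1s\log G(\rho,\rho)$ for every state $\rho>0$.*

*Proof.* Part (a) follows from the definition and the operator monotonicity of $x^s$.

Let $|v\rangle=\sum_i|i\rangle_{\mathsf R}\otimes V_n|i\rangle$. The trace in (2) equals

$$
\langle v|(\rho^\top)^p\otimes S\otimes\mathcal C^{\otimes n}(\rho')^{1-p}|v\rangle,
$$

which is jointly convex by [14]. Since $G$ is jointly homogeneous of degree one, (b) follows.

Put $\eta=\mathcal C^{\otimes n}(\rho')$. Schatten duality gives

$$
G(\rho,\rho')=\big\|\operatorname{Tr}_{\mathsf E^n}\big[\eta^{-s/2}V_n\rho^pV_n^\dagger\eta^{-s/2}\big]\big\|_q,\tag{B1}
$$

which proves (c).

For (d), take $\rho'=\rho$. The vector $|\psi\rangle=(\rho^\top)^{1/2}|v\rangle$ has marginals $\omega_{\mathsf R\mathsf B^n}$ and $\eta$. By the Schmidt decomposition, $\omega^{-s}|\psi\rangle=\eta^{-s}|\psi\rangle$, with the inverse taken on the support. Therefore

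$$
\operatorname{Tr}\big[\omega^{1-s}(\omega_{\mathsf R}^s\otimes\sigma^s)\big]=\langle v|(\rho^\top)^p\otimes\sigma^s\otimes\eta^{-s}|v\rangle .
$$

Maximizing over states $\sigma$ gives $G(\rho,\rho)$. ∎

The function $I_\alpha(\rho)$ is continuous on states, so

$$
K_n:=2^{-sI_\alpha(\mathcal N^{\otimes n})}=\inf_{\rho>0}\frac{G(\rho,\rho)}{\operatorname{Tr}\rho}.\tag{B2}
$$

By (b) and (c), the infimum may be restricted to symmetric $\rho$.

*Proof of Proposition 1.* Let $\beta=\lambda^n\rho_1^{\otimes n}$ and $\rho=\rho_0^{\otimes n}+2\beta$. By Lemma B.1,

$$
\begin{aligned}
G(\rho,\rho)\le G(\rho,2\beta)&\le G(\rho_0^{\otimes n},\beta)+G(2\beta,\beta)\\
&=\lambda^{-sn}G(\rho_0,\rho_1)^n+2^p\lambda^nG(\rho_1,\rho_1)^n .
\end{aligned}
$$

Choose $\lambda^p=G(\rho_0,\rho_1)/G(\rho_1,\rho_1)$ and use $1+2^p\le5$. Since $\operatorname{Tr}\rho\ge1$, normalizing $\rho$ preserves the bound. ∎

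## Appendix C: De Finetti Operators and Their Roots

This appendix attaches i.i.d. mixtures to matrix norms and constructs their separable roots.

The preparatory lemmas have close relatives in the literature. Lemma C.2 is a constrained de Finetti reduction in the spirit of [13, 16]. It rests on a polynomial version of Finski's theorem [17] that the injective and projective norms on symmetric tensor powers are asymptotically equivalent. Lemma C.3 is analogous to the approximation of Kähler geodesics by Bergman geodesics [18]. We prove the versions that we need.

### 1. Bodies

Let $\|\cdot\|_{\mathcal K}$ be a norm on complex $d\times d$ matrices such that $\|gu\|_{\mathcal K}=\|g\|_{\mathcal K}$ for all unitaries $u$. Let $\mathbb B$ be its closed unit ball, and let $\mathbb B^*$ be the dual ball for the pairing $\operatorname{Tr}[hg]$. We call

$$
\mathcal K=\{gg^\dagger:g\in\mathbb B\}
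$$

a *body*. By polar decomposition, $g\in\mathbb B$ if and only if $gg^\dagger\in\mathcal K$, so the body determines the norm.

Every contraction is a convex combination of unitaries. It follows that $\mathcal K$ is *hereditary*: if $0\le\tau'\le\tau$ and $\tau\in\mathcal K$, then $\tau'\in\mathcal K$.

A body need not be convex. However, every compact, convex, hereditary set of positive semidefinite matrices that contains a positive definite one is a body. Indeed, $\{g:gg^\dagger\in\mathcal K\}$ is then convex, because $g\mapsto gg^\dagger$ is operator convex. These sets are the convex corners of [19] with nonempty interior.

Call a probability measure on $\mathbb B$ *thick* if there are $c,k>0$ such that every ball of radius $\delta\le1$ centered in $\mathbb B$ has measure at least $c\delta^k$. We use two examples.

- Normalized Lebesgue measure is thick, since such a ball around $g$ contains $(1-\frac\delta2)g+\frac\delta2\mathbb B$.
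- For $j\ge1$, let $\nu_j$ be uniform on a $2^{-j}$-net of $\mathbb B$ consisting of $O(2^{2d^2j})$ interior points. Then $\sum_j2^{-j}\nu_j$ is thick and is carried by countably many interior points.

Using normalized Lebesgue measure, define the *de Finetti operator*

$$
U_n(\mathcal K)=\int_{\mathbb B}(gg^\dagger)^{\otimes n}\,dg>0 .
$$

**Lemma C.1 (Domination).** *If $\nu$ is thick, then $\tau^{\otimes n}\lesssim\int(gg^\dagger)^{\otimes n}d\nu(g)$ uniformly in $\tau\in\mathcal K$. Consequently, every probability mixture of such $\tau^{\otimes n}$ is $\lesssim U_n(\mathcal K)$, uniformly in the mixture, and*

$$
\int(gg^\dagger)^{\otimes n}d\nu(g)\asymp U_n(\mathcal K).
$$

*Proof.* Fix a vector $v$. Put $\varphi(g)=v^\dagger g^{\otimes n}$ and $m=\max_{\mathbb B}\|\varphi\|$. By homogeneity, $\|\varphi\|\le em$ on $(1+\frac1n)\mathbb B$. Cauchy's estimate then shows that $\varphi$ is $enm$-Lipschitz on $\mathbb B$. Hence $\|\varphi\|\ge m/2$ at all points of $\mathbb B$ within distance $1/(2en)$ of a maximizer, and

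$$
\int v^\dagger(gg^\dagger)^{\otimes n}v\,d\nu\ge\tfrac c4(2en)^{-k}m^2\ge\tfrac c4(2en)^{-k}\,v^\dagger\tau^{\otimes n}v .\qquad∎
$$

**Lemma C.2 (Tests by tensor powers).** *Let $\mathcal K$ be a body and let $Y_n\ge0$ be symmetric.*

*(a) If $Y_n\lesssim U_n(\mathcal K)$, then $\|h^{\otimes n}Y_n^{1/2}\|_1\lesssim1$ uniformly in $h\in\mathbb B^*$.*

*(b) If $|\operatorname{Tr}[h^{\otimes n}Y_n^{1/2}]|\lesssim1$ uniformly in $h\in\mathbb B^*$, then $Y_n\lesssim U_n(\mathcal K)$.*

*(c) If $\tau\ge0$ and $\tau^{\otimes n}\lesssim U_n(\mathcal K)$, then $\tau\in\mathcal K$.*

*Proof.* Put $D=d^2$ and $D_n=\binom{n+D-1}{n}$. The symmetric operators are spanned by tensor powers and form a space of dimension $D_n$, which is polynomial in $n$.

(a) By Carathéodory's theorem, $U_n(\mathcal K)$ is a convex combination of $D_n+1$ operators $(g_ig_i^\dagger)^{\otimes n}$ with $g_i\in\mathbb B$. Also $\|hg_i\|_1=\max_u|\operatorname{Tr}[hg_iu]|\le1$, where $u$ ranges over unitaries. Since $\operatorname{Tr}\sqrt{\,\cdot\,}$ is monotone and subadditive,

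$$
\|h^{\otimes n}Y_n^{1/2}\|_1=\operatorname{Tr}\sqrt{h^{\otimes n}Y_n(h^\dagger)^{\otimes n}}\lesssim\sum_i\|hg_i\|_1^n\le D_n+1 .
$$

(b) We use the Cauchy–Leray formula [20]. Let $\Omega=\{r<0\}\subset\mathbb C^D$ be a bounded convex domain with smooth boundary and defining function $r$. For entire $f$ and $z\in\Omega$,

$$
f(z)=\int_{\partial\Omega}\frac{f(\zeta)\,d\lambda(\zeta)}{\langle\partial r(\zeta),\zeta-z\rangle^{D}},\qquad d\lambda=(2\pi i)^{-D}\,\partial r\wedge(\bar\partial\partial r)^{D-1}.
$$

The measure $\lambda$ is nonnegative, because its density is a positive multiple of the determinant of the Levi form.

Fix $n$. Choose a norm $N$, smooth away from the origin, with $\|\cdot\|_{\mathcal K}\le N\le(1+\frac1n)\|\cdot\|_{\mathcal K}$. Take $r=N^2-1$ and write $\langle\partial r(\zeta),z\rangle=\operatorname{Tr}[h_\zeta z]$. For $N(\zeta)=1$, homogeneity gives $\operatorname{Tr}[h_\zeta\zeta]=1$, and convexity gives $|\operatorname{Tr}[h_\zeta z]|\le N(z)$. Thus $\zeta\in\mathbb B$ and $h_\zeta\in(1+\frac1n)\mathbb B^*$.

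Taking $f=1$ and $z=0$ shows that $\lambda$ is a probability measure. Now take $f(z)=z^{\otimes n}$, expand $(1-\operatorname{Tr}[h_\zeta z])^{-D}$, and compare terms of degree $n$. We obtain

$$
X=D_n\int\operatorname{Tr}[h_\zeta^{\otimes n}X]\,\zeta^{\otimes n}\,d\lambda(\zeta)
$$

for $X=z^{\otimes n}$, and by linearity for every symmetric $X$.

Apply this to $X=Y_n^{1/2}$. If $P(n)$ is the bound in the hypothesis, the traces have modulus at most $eP(n)$. Therefore

$$
Y_n=XX^\dagger\le\big(eP(n)D_n\big)^2\int(\zeta\zeta^\dagger)^{\otimes n}d\lambda(\zeta).
$$

Lemma C.1 completes the proof.

(c) By (a), $\|h\tau^{1/2}\|_1^n\lesssim1$ for every $h\in\mathbb B^*$. Hence $|\operatorname{Tr}[h\tau^{1/2}]|\le1$, so $\tau^{1/2}\in\mathbb B$. ∎

We also need to recognize convex bodies. For a sequence of symmetric operators $X_n\ge0$, put

$$
X_n^\star=2^{-n}\sum_{\Lambda\subseteq\{1,\dots,n\}}X_\Lambda\otimes X_{\Lambda^c},
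$$

where $X_\Lambda$ is $X_{|\Lambda|}$ acting on the copies in $\Lambda$, and $X_0=1$. This operation preserves $\lesssim$. With $U_n=U_n(\mathcal K)$, we claim that

$$
\mathcal K\text{ is convex}\iff U_n^\star\lesssim U_n.\tag{C1}
$$

The operator $U_n^\star$ is a probability mixture of operators $(\frac{\tau+\tau'}2)^{\otimes n}$ with $\tau,\tau'\in\mathcal K$. Lemma C.1 therefore gives the forward implication. Conversely, expanding the tensor power and using Lemma C.1 gives $(\frac{\tau+\tau'}2)^{\otimes n}\lesssim U_n^\star$. If $U_n^\star\lesssim U_n$, Lemma C.2(c) shows that the closed set $\mathcal K$ is midpoint convex, and hence convex.

### 2. Fractional powers

Call a matrix function $f$ on the strip $0\le\operatorname{Re}z\le1$ *admissible for $\mathcal K$* if it is bounded, continuous, holomorphic in the interior, and satisfies

$$
\|f(iy)\|_\infty\le1,\qquad\|f(1+iy)\|_{\mathcal K}\le1\qquad\forall\,y\in\mathbb R .
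$$

For $t\in(0,1)$, let $\mathcal K^{[t]}$ be the body of the complex interpolation norm, with parameter $t$, between $\|\cdot\|_\infty$ and $\|\cdot\|_{\mathcal K}$. The values $f(t)$ of admissible functions lie in its closed unit ball and cover its open unit ball.

By the duality theorem for complex interpolation [21, Section 4.5], every element of the open dual ball equals $k(t)$ for a function $k$ of the same regularity with $\|k(iy)\|_1\le1$ and $k(1+iy)\in\mathbb B^*$.

The map $\mathcal K\mapsto\mathcal K^{[t]}$ preserves inclusion. Multiplying $f$ by $c^{z/2}$ shows that $(c\mathcal K)^{[t]}=c^t\mathcal K^{[t]}$ for $c>0$.

**Lemma C.3 (Powers).** *For every body $\mathcal K$ and $t\in(0,1)$,*

$$
U_n(\mathcal K)^t\asymp U_n(\mathcal K^{[t]}).
$$

*If $\mathcal K$ is convex, so is $\mathcal K^{[t]}$.*

*Proof.* Write $U_n=U_n(\mathcal K)$. For admissible $f$, the function $U_n^{-z/2}f(z)^{\otimes n}$ has operator norm at most one on the left edge of the strip. On the right edge its norm is $\lesssim1$ by Lemma C.1. The three-lines theorem gives $(f(t)f(t)^\dagger)^{\otimes n}\lesssim U_n^t$ uniformly in $f$. Hence $U_n(\mathcal K^{[t]})\lesssim U_n^t$.

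For $k$ as above, the function $\operatorname{Tr}[k(z)^{\otimes n}U_n^{z/2}]$ has modulus at most one on the left edge. On the right edge its modulus is at most $\|k(z)^{\otimes n}U_n^{1/2}\|_1\lesssim1$, by Lemma C.2(a). Thus $|\operatorname{Tr}[k(t)^{\otimes n}U_n^{t/2}]|\lesssim1$ uniformly in $k$. Lemma C.2(b) gives $U_n^t\lesssim U_n(\mathcal K^{[t]})$.

If $\mathcal K$ is convex, operator concavity and (C1) give $(U^t)_n^\star\le(U_n^\star)^t\lesssim U_n^t$. By (C1), $\mathcal K^{[t]}$ is convex. ∎

### 3. Separable roots

The equivalence in Lemma C.3 cannot simply be raised to a power greater than one. The next lemma chooses the mixing measure so that the required direction survives.

**Lemma C.4 (Separable roots).** *Let $\mathcal Y$ be a body and $p\in(1,2)$. There is a thick measure $\nu$ on the unit ball of $\mathcal Y^{[1/p]}$ such that $\xi_n=\int(gg^\dagger)^{\otimes n}d\nu(g)$ satisfies*

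$$
\xi_n\asymp U_n(\mathcal Y)^{1/p}\qquad\text{and}\qquad\xi_n^p\lesssim U_n(\mathcal Y).
$$

*Proof.* Put $t=1/p$. Draw $g$ from a thick measure carried by countably many interior points of the unit ball of $\mathcal Y^{[t]}$. For each of these points, fix a function $f_g$ admissible for $\mathcal Y$ with $f_g(t)=g$. Independently, draw $y\in\mathbb R$ with density $\sqrt{2/\pi}\,e^{-2y^2}$. Let $\nu$ be the law of $f_g(t+iy)$.

Vertical translates of admissible functions are admissible, so $\nu$ is carried by the unit ball. Admissible functions are uniformly bounded on the strip. By Cauchy's estimate, the maps $y\mapsto f_g(t+iy)$ therefore have a common Lipschitz constant $\ell$.

If $g$ is within $\delta/2$ of a given point and $|y|\le\delta/(2\ell)$, then $f_g(t+iy)$ is within $\delta$ of that point. Hence $\nu$ is thick, and Lemmas C.1 and C.3 give the first claim.

For the second claim, fix $n$ and define, for $x\in[0,1]$,

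$$
F_g(z)=(2/\pi)^{1/4}e^{z^2}f_g(z)^{\otimes n},\qquad W_x=\mathbb E_g\int_{\mathbb R}F_g(x+iy)F_g(x+iy)^\dagger\,dy .
$$

Since $|e^{z^2}|^2=e^{2x^2-2y^2}$, admissibility and Lemma C.1 give

$$
W_0\le\mathbf 1,\qquad W_t=e^{2t^2}\xi_n,\qquad W_1\lesssim U_n(\mathcal Y).\tag{C2}
$$

By Cauchy's theorem and the Gaussian decay, for each $u\in\mathbb R$ the operator

$$
\widehat F_g(u)=\frac1{\sqrt{2\pi}}\int_{\mathbb R}F_g(x+iy)\,e^{-u(x+iy)}\,dy
$$

is independent of $x\in[0,1]$. The Fourier transform of $y\mapsto F_g(x+iy)$ is therefore $e^{ux}\widehat F_g(u)$. Plancherel's theorem yields

$$
W_x=\int_{\mathbb R}e^{2ux}\,dM(u),\qquad dM(u)=\mathbb E_g\big[\widehat F_g(u)\widehat F_g(u)^\dagger\big]\,du .
$$

The total mass of $M$ is $W_0\le\mathbf 1$. Apply (A1) with $a(u)=e^{2ut}$ for $u\le u_0$ and $a(u)=0$ otherwise, and let $u_0\to\infty$. Since $pt=1$, this gives $W_t^p\le W_1$. The second claim follows from (C2). ∎

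## Appendix D: Optimality of Separable Inputs

### 1. Fixing the second argument

**Proposition D.1.** *There is a map $\Phi$ from convex bodies on $\mathsf A$ to convex bodies on $\mathsf A$ with the following properties. Write $U_n=U_n(\mathcal K)$.*

*(a) $\Phi$ preserves inclusion, and $\Phi(c\mathcal K)=c^{s/p}\Phi(\mathcal K)$ for $c>0$.*

*(b) If $\rho_n\ge0$ is symmetric and $G(\rho_n,U_n)\lesssim1$, then $\rho_n\lesssim U_n(\Phi(\mathcal K))$.*

*(c) There is a probability measure $\mu$ on $\Phi(\mathcal K)$ such that $\xi_n=\int\tau^{\otimes n}d\mu(\tau)$ satisfies*

$$
\xi_n\asymp U_n(\Phi(\mathcal K)),\qquad G(\xi_n,U_n)\lesssim1 .
$$

*Proof.* **Step 1: the environment.** Let

$$
\mathcal T=\{\eta\ge0:\eta\le\mathcal C(\tau)\text{ for some }\tau\in\mathcal K\}.
$$

This is a convex body on $\mathsf E$. Lemma C.1, applied to both $\mathcal K$ and $\mathcal T$, gives $\mathcal C^{\otimes n}(U_n)\asymp U_n(\mathcal T)$.

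Put $\mathcal L=\mathcal T^{[s]}$ and $L_n=U_n(\mathcal L)$. By Lemma C.3, $\mathcal L$ is convex and $\mathcal C^{\otimes n}(U_n)^{-s}\asymp L_n^{-1}$. Hence, uniformly in $\rho$,

$$
G(\rho,U_n)\asymp\Theta_n(\rho^p),\qquad\Theta_n(Y):=\max_{S\in\mathcal S_n}\operatorname{Tr}\big[V_nYV_n^\dagger(S\otimes L_n^{-1})\big].\tag{D1}
$$

**Step 2: a single-copy norm.** For linear maps $x:\mathsf A\to\mathsf B\mathsf E$, define $N(x)\ge0$ by

$$
N(x)^2=\inf_{L\in\mathcal L,\,L>0}\ \max_{S\in\mathcal S_1}\operatorname{Tr}\big[x^\dagger(S\otimes L^{-1})x\big].
$$

The trace is jointly convex in $(x,L)$, and $\mathcal L$ is convex. Thus $N^2$ is convex. The function $N$ is also absolutely homogeneous and comparable to $\|\cdot\|_2$, so it is a norm. It is invariant under right multiplication by unitaries.

Define a body $\mathcal Y$ by $\|g\|_{\mathcal Y}=N(Vg)$, and set

$$
\Phi(\mathcal K)=\mathcal Y^{[1/p]}.
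$$

Every step preserves inclusion. Scaling $\mathcal K$ by $c$ scales $\mathcal L$ and $\mathcal Y$ by $c^s$. This proves (a).

**Step 3: from one copy to $n$ copies.** We claim that, for symmetric $Y_n\ge0$,

$$
\Theta_n(Y_n)\lesssim1\iff Y_n\lesssim U_n(\mathcal Y).\tag{D2}
$$

First let $\|g\|_{\mathcal Y}<1$, and choose $L$ witnessing $N(Vg)<1$. Lemma C.1 gives $L_n^{-1}\lesssim(L^{-1})^{\otimes n}$ uniformly in $L$. After this replacement, the maximum over $\mathcal S_n$ in $\Theta_n((gg^\dagger)^{\otimes n})$ is the Schatten norm of a tensor power, as in (B1), and is at most one.

So $\Theta_n((gg^\dagger)^{\otimes n})\lesssim1$ uniformly in $g$. Since $\Theta_n$ is monotone and sublinear, the right side of (D2) implies the left.

For the other implication, let $h$ lie in the dual unit ball of $\|\cdot\|_{\mathcal Y}$. By the Hahn–Banach theorem, there is $k:\mathsf B\mathsf E\to\mathsf A$ with $kV=h$ and $|\operatorname{Tr}[kx]|\le N(x)$ for all $x$. Since $2N(x)-N(x)^2\le1$,

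$$
\sup_{x,L}\ \min_{S\in\mathcal S_1}\Big\{2\operatorname{Re}\operatorname{Tr}[kx]-\operatorname{Tr}\big[x^\dagger(S\otimes L^{-1})x\big]\Big\}\le1 .
$$

The expression is concave in $(x,L)$ and affine in $S$, and $\mathcal S_1$ is compact and convex. By Sion's minimax theorem, a single $S\in\mathcal S_1$ makes it at most one for all $(x,L)$.

Add a small multiple of the identity to this $S$ to obtain $\tilde S>0$ with $\|\tilde S\|_{1/s}\le1+\frac1n$. The bound persists. Maximizing over $x$ gives

$$
\operatorname{Tr}\big[k(\tilde S^{-1}\otimes L)k^\dagger\big]\le1\tag{D3}
$$

for all positive definite $L\in\mathcal L$, and by continuity for all $L\in\mathcal L$. Now $h^{\otimes n}=k^{\otimes n}V_n$, so the Cauchy–Schwarz inequality gives

$$
\begin{aligned}
\big|\operatorname{Tr}[h^{\otimes n}Y_n^{1/2}]\big|^2\le{}&\operatorname{Tr}\big[k^{\otimes n}\big((\tilde S^{-1})^{\otimes n}\otimes L_n\big)(k^\dagger)^{\otimes n}\big]\\
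&\times\operatorname{Tr}\big[V_nY_nV_n^\dagger\big(\tilde S^{\otimes n}\otimes L_n^{-1}\big)\big].
\end{aligned}
$$

The first factor is at most one by (D3), because $L_n$ is a probability mixture of operators $L^{\otimes n}$. The second is at most $e\,\Theta_n(Y_n)$. Lemma C.2(b) completes the proof of (D2).

**Step 4: parts (b) and (c).** If $G(\rho_n,U_n)\lesssim1$, then (D1) and (D2) give $\rho_n^p\lesssim U_n(\mathcal Y)$. Operator monotonicity of $x^{1/p}$ and Lemma C.3 prove (b).

For (c), take $\xi_n$ from Lemma C.4, and let $\mu$ be the law of $gg^\dagger$ under $\nu$. Then $\xi_n^p\lesssim U_n(\mathcal Y)$, so (D2) and (D1) give $G(\xi_n,U_n)\lesssim1$.

**Step 5: convexity of $\Phi(\mathcal K)$.** By Lemma B.1(b) and (c),

$$
G(\xi_n^\star,U_n^\star)\le2^{-n}\sum_\Lambda G(\xi_\Lambda,U_\Lambda)\,G(\xi_{\Lambda^c},U_{\Lambda^c})\lesssim1,
$$

where a factor on zero copies equals one. Since $\mathcal K$ is convex, $U_n^\star\lesssim U_n$. Lemma B.1(a) then gives $G(\xi_n^\star,U_n)\lesssim1$.

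By part (b), $\xi_n^\star\lesssim U_n(\Phi(\mathcal K))\asymp\xi_n$. Criterion (C1) shows that $\Phi(\mathcal K)$ is convex. ∎

### 2. The fixed point

*Proof of Theorem 2.* Equip the convex bodies on $\mathsf A$ with Thompson's metric [22],

$$
\operatorname{dist}(\mathcal K,\mathcal K')=\inf\{\log c:\ c^{-1}\mathcal K\subseteq\mathcal K'\subseteq c\mathcal K\}.
$$

This space is complete. Indeed, along a Cauchy sequence the logarithms of the norms converge uniformly on the Euclidean unit sphere. The norm axioms, unitary invariance, and convexity of the body all pass to the limit.

By Proposition D.1(a), $\Phi$ is a contraction with ratio $s/p<1$. Let $\mathcal K$ be its fixed point, and put

$$
U_n=U_n(\mathcal K),\qquad m=\max_{\tau\in\mathcal K}\operatorname{Tr}\tau .
$$

Lemma C.1 gives $\operatorname{Tr}U_n\asymp m^n$.

Take $\mu$ and $\xi_n$ from Proposition D.1(c). Since $\Phi(\mathcal K)=\mathcal K$, we have $\xi_n\asymp U_n$. Lemma B.1(a) then gives $G(\xi_n,\xi_n)\lesssim1$. For $\bar\xi_n=\xi_n/\operatorname{Tr}\xi_n$, it follows that

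$$
K_n\le G(\bar\xi_n,\bar\xi_n)\lesssim m^{-n}.\tag{D4}
$$

It remains to show that no input does better. By (B2) and homogeneity, there are symmetric $\rho_n>0$ with

$$
G(\rho_n,\rho_n)=1,\qquad\operatorname{Tr}\rho_n\ge\frac1{2K_n}.
$$

Let $\lambda_n>0$ be the least number such that $\rho_n\le\lambda_nU_n$. By Lemma B.1(a),

$$
G(\lambda_n^{-s/p}\rho_n,U_n)=G(\rho_n,\lambda_nU_n)\le G(\rho_n,\rho_n)=1 .
$$

Proposition D.1(b) provides a polynomial $P$ with $\rho_n\le P(n)\lambda_n^{s/p}U_n$. Minimality of $\lambda_n$ gives $\lambda_n\le P(n)\lambda_n^{s/p}$, that is, $\lambda_n\le P(n)^p$. Hence $\operatorname{Tr}\rho_n\lesssim m^n$, and

$$
m^{-n}\lesssim K_n.\tag{D5}
$$

By (D4) and (D5), $I^\infty_\alpha(\mathcal N)=\frac1s\log m$. Lemma B.1(d) turns (D4) into

$$
I_\alpha(\bar\xi_n)\ge nI^\infty_\alpha(\mathcal N)-C\log(n+1).
$$

The other two inequalities of the theorem hold by definition. ∎

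## Appendix E: Suboptimality of Classical Correlations

### 1. A Hölder bound

For the channel (3), take $V=\sum_j\sqrt{w_jM_j}\otimes|j\rangle\otimes|j\rangle_{\mathsf E}$. The complementary channel is

$$
\mathcal C(\rho)=\sum_jw_j\operatorname{Tr}[M_j\rho]\,|j\rangle\langle j|.
$$

Since $sq=q-1$, formula (B1) becomes

$$
G(\rho,\rho')^q=\sum_jw_j\,\phi_j(\rho)^q\,(\operatorname{Tr}M_j\rho')^{1-q},\qquad\phi_j(\rho)=\big\|\sqrt{M_j}\,\rho^p\sqrt{M_j}\big\|_q .
$$

Define

$$
b_j=\frac{\operatorname{Tr}M_j^q}{(\operatorname{Tr}M_j)^q},\qquad H(\rho)=\sum_jw_jb_j^s\phi_j(\rho),\qquad Z=\sum_jw_jb_jM_j>0 .
$$

Draw $j$ with probability $w_jb_j\operatorname{Tr}[M_j\rho']/\operatorname{Tr}[Z\rho']$, and put $a_j=b_j^{-\alpha}\phi_j(\rho)/\operatorname{Tr}[M_j\rho']$. Substitution gives

$$
\frac{G(\rho,\rho')\,(\operatorname{Tr}Z\rho')^s}{H(\rho)}=\frac{(\mathbb E\,a_j^q)^{1/q}}{\mathbb E\,a_j}\ge1.\tag{E1}
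$$

For states $\rho_0,\rho_1$, define

$$
J(\rho_0,\rho_1)=H(\rho_0)^{1/p}\,H(\rho_1)^{s/p}\,(\operatorname{Tr}Z\rho_1)^{-s}.
$$

Let $J_{\mathrm{cl}}$ be the minimum of $J$ over the compact set of commuting pairs of states.

### 2. A single-letter bound for classically correlated inputs

**Lemma E.1.** $I^{\mathrm{cl}}_\alpha(\mathcal N_\epsilon)\le-\frac1s\log J_{\mathrm{cl}}$.

*Proof.* Let the state $\rho$ be diagonal in the product of bases $\mathcal B_1,\dots,\mathcal B_n$. By continuity we may assume $\rho>0$. Define $H_n$ as $H$ was defined, using products of the $w_j$ and $b_j$ and tensor products of the $M_j$. Applying (E1) to the $n$-fold instrument gives

$$
G(\rho,\rho)\ge H_n(\rho)\,(\operatorname{Tr}Z^{\otimes n}\rho)^{-s}.\tag{E2}
$$

For $W\in\{\mathbf 1,Z\}$, let $c_i(W)>0$ be the minimum of $H(\eta)/(\operatorname{Tr}W\eta)^p$ over states $\eta$ diagonal in $\mathcal B_i$. We claim that

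$$
H_n(\rho)\ge(\operatorname{Tr}W^{\otimes n}\rho)^p\prod_ic_i(W).\tag{E3}
$$

By Schatten duality, $H(\eta)=\max_{X\in\mathcal X}\operatorname{Tr}[X\eta^p]$, where

$$
\mathcal X=\Big\{\sum_jw_jb_j^s\sqrt{M_j}\,S_j\sqrt{M_j}:\ S_j\ge0,\ \|S_j\|_{1/s}\le1\Big\}.
$$

Apply the minimax theorem to $\mathcal X$ and the simplex of $\eta\ge0$ diagonal in $\mathcal B_i$ with $\operatorname{Tr}W\eta=1$. It yields $X_i\in\mathcal X$ such that, with matrix entries taken in $\mathcal B_i$,

$$
\sum_x(X_i)_{xx}\,\eta_x^p\ge c_i(W)\Big(\sum_xW_{xx}\,\eta_x\Big)^p\qquad\forall\,\eta_x\ge0 .
$$

By Hölder's inequality, the best constant in this inequality is

$$
\Big(\sum_xW_{xx}^{p/s}\,(X_i)_{xx}^{-1/s}\Big)^{-s}.
$$

This expression is multiplicative under tensor products. Choosing product operators in the dual formula for $H_n$ gives $H_n(\rho)\ge\operatorname{Tr}[(\bigotimes_iX_i)\rho^p]$, and (E3) follows.

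Raise (E3) for $W=\mathbf 1$ to the power $1/p$, raise it for $W=Z$ to the power $s/p$, and multiply. With (E2), this gives

$$
G(\rho,\rho)\ge\prod_ic_i(\mathbf 1)^{1/p}c_i(Z)^{s/p}.
$$

The $i$th factor is the minimum of $J$ over pairs diagonal in $\mathcal B_i$, so it is at least $J_{\mathrm{cl}}$. ∎

### 3. Expansion around the noiseless channel

Let $\pi=\mathbf 1/3$. From now on, all constants may depend on $\alpha$.

**Lemma E.2.** *There is $c'>0$ such that, for all sufficiently small $\epsilon>0$, some states $\rho_0,\rho_1=\pi+O(\epsilon)$ satisfy*

$$
\ln J(\rho_0,\rho_1)\le\ln J_{\mathrm{cl}}-c'\epsilon^2 .
$$

*Proof.* Write $\rho=(\mathbf 1+\Delta)/3$ with $\Delta$ traceless Hermitian. Each $\phi_j$ is smooth near $\pi$, and differentiation gives

$$
3^pb_j^s\phi_j(\rho)=b_j\operatorname{Tr}M_j+p\,(\operatorname{Tr}M_j)^{1-q}\operatorname{Tr}[M_j^q\Delta]+O(\|\Delta\|_2^2).
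$$

For $j=0$ the linear term vanishes. With $\kappa=pq-1>0$, the next order is

$$
3^pb_0^s\phi_0(\rho)=3b_0\Big(1+\frac{p\kappa}6\operatorname{Tr}\Delta^2\Big)+O(\|\Delta\|_2^3).
$$

Set

$$
T=\sum_{j=1}^5(\operatorname{Tr}M_j)^{1-q}M_j^q,\qquad T'=T-\sum_{j=1}^5b_jM_j .
$$

Substituting into $J$, with $\rho_i=(\mathbf 1+\Delta_i)/3$, we find

$$
\begin{aligned}
\ln\frac{J(\rho_0,\rho_1)}{J(\pi,\pi)}={}&\frac\kappa6\big(\operatorname{Tr}\Delta_0^2+s\operatorname{Tr}\Delta_1^2\big)+\frac\epsilon{3b_0}\big(\operatorname{Tr}[T\Delta_0]+s\operatorname{Tr}[T'\Delta_1]\big)\\
&+O\big(\epsilon^3+\|\Delta_0\|_2^3+\|\Delta_1\|_2^3\big).
\end{aligned}\tag{E4}
$$

For $\Delta_i=\epsilon X_i$, the explicit terms equal $\epsilon^2Q(X_0,X_1)$, where $Q$ is a strictly convex quadratic function independent of $\epsilon$. Its unique minimizer $(X_0^*,X_1^*)$ consists of the traceless parts of $-T/(\kappa b_0)$ and $-T'/(\kappa b_0)$.

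These two matrices do not commute. The operators $M_2,\dots,M_5$ are multiples of projections, so their contributions to $T'$ cancel. Direct evaluation then gives

$$
T'=\frac{2^{q-1}-1}{3^q}\operatorname{diag}(1,-1,0),\qquad\langle0|T|1\rangle=\frac{1-2^{1-q}}2 .
$$

Both coefficients are nonzero because $q>1$, so $[T,T']\ne0$. The commuting pairs form a closed set that omits $(X_0^*,X_1^*)$. Hence there is $c'>0$ such that

$$
Q(X_0,X_1)\ge Q(X_0^*,X_1^*)+2c'\qquad\text{whenever }[X_0,X_1]=0.\tag{E5}
$$

We next locate the pairs attaining $J_{\mathrm{cl}}$. As $\epsilon\to0$, the function $J$ converges uniformly to a positive multiple of $\|\rho_0\|_{pq}\|\rho_1\|_{pq}^s$, whose unique minimizer is $(\pi,\pi)$. This pair commutes, so the pairs attaining $J_{\mathrm{cl}}$ converge to it.

For those pairs the left side of (E4) is nonpositive, which forces $\Delta_0,\Delta_1=O(\epsilon)$. Equations (E4) and (E5) now give

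$$
\ln\frac{J_{\mathrm{cl}}}{J(\pi,\pi)}\ge\epsilon^2\big(Q(X_0^*,X_1^*)+2c'\big)-O(\epsilon^3).
$$

Comparing with (E4) at $\rho_i=(\mathbf 1+\epsilon X_i^*)/3$ proves the lemma. ∎

### 4. Strict separation

*Proof of Theorem 4.* We first show that (E1) is nearly tight close to $\pi$. At $\rho=\rho'=\pi$, every $a_j$ equals $3^{-s}$. For $\rho,\rho'=\pi+O(\epsilon)$, we therefore have $a_j=3^{-s}+O(\epsilon)$.

The event $j\ne0$ has probability $O(\epsilon)$. Thus the variance of $a_j$ is at most $\mathbb E(a_j-a_0)^2=O(\epsilon^3)$. By Taylor's theorem, the ratio in (E1) is $1+O(\epsilon^3)$.

Take $\rho_0,\rho_1$ from Lemma E.2, and apply this estimate to the pairs $(\rho_0,\rho_1)$ and $(\rho_1,\rho_1)$. Since $s/p+s^2/p=s$,

$$
G(\rho_0,\rho_1)^{1/p}\,G(\rho_1,\rho_1)^{s/p}=J(\rho_0,\rho_1)\big(1+O(\epsilon^3)\big)\le J_{\mathrm{cl}}\,e^{-c'\epsilon^2/2}
$$

for sufficiently small $\epsilon$. By Proposition 1 and Lemma E.1, for every $n$ some mixture $\rho$ of $\rho_0^{\otimes n}$ and $\rho_1^{\otimes n}$ satisfies

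$$
I_\alpha(\rho)\ge n\Big(I^{\mathrm{cl}}_\alpha(\mathcal N_\epsilon)+\frac{c'\epsilon^2}{2s\ln2}\Big)-\frac{\log5}{s}.
$$

Dividing by $n$ and letting $n\to\infty$ proves the theorem. ∎
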